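# Learning Latent Capability Hierarchies under Hidden Lineage: Polylogarithmic Information in Uniform-Attachment Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a causal hierarchy of language model capabilities from a leaderboard treat the fine-tunes of a base model as independent samples. Many of them are in fact fine-tunes of one another. We study the cost of this in a model where each new entry picks a uniformly random earlier entry and adds an independent increment to its $d$ latent capabilities. For fixed $d$ and every smooth family of increment densities satisfying a light-tail condition, we prove that the unordered scores of $N$ models have Fisher information at most $(\log N)^{d+3+o(1)}$. Under a non-degeneracy condition, a new estimator shows that the exponent cannot be lowered below $d+2$. Consequently, when the increments follow an exact linear causal model with known Gaussian-mixture sources, any method that uses only the scores needs $\exp(\delta^{-2/(d+3)+o(1)})$ models to recover the hierarchy to accuracy $\delta$, or to orient an edge of strength $\delta$. One extra bit per model, telling whether it belongs to the older half, removes this barrier. Given two base models with different edge weights, and unknown light-tailed sources with nonzero fourth cumulants, the hierarchy can then be recovered at rate $(\log N)^4/\sqrt N$.

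## 1 Introduction

Public leaderboards report the benchmark scores of thousands of language models (LMs), which suggests that one can study post-training without running it. Jin, Syrgkanis, Kakade and Zhang [JSKZ25] made this idea causal. They group LMs by base model, describe each group by a linear structural causal model (SCM) on a few latent capabilities, and recover a shared hierarchy by Hierarchical Component Analysis (HCA). They prove identifiability and leave finite-sample error as an open direction.

Two features of leaderboard data put that question outside the existing theory of causal representation learning (CRL).

(i) **Models descend from one another.** A footnote in [JSKZ25] observes that the listed parent of an LM is usually itself a fine-tune. Each group is therefore a family tree.

(ii) **The tree is discarded.** HCA, like PCA and independent component analysis (ICA), takes an unordered set of score vectors as input.

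Dependence alone is harmless, since known parents give about $N$ independent parent-to-child differences. We ask how much of this information survives when the tree is hidden. Assuming additive fine-tuning and uniformly chosen parents, with the dimension $d$ fixed, we obtain three answers.

1. **Almost none survives.** For smooth light-tailed families, the Fisher information falls from order $N$ to at most $(\log N)^{d+3+o(1)}$. The bound applies to all procedures, regardless of computation.
2. **The exponent is right to within one.** In non-degenerate parametric families, error $(\log N)^{-(d+2)/2+o(1)}$ is locally attainable.
3. **A coarse date restores a nearly parametric rate.** Knowing which half of the models came first suffices to estimate the moments of the increment at rate $N^{-1/2}$, up to logarithms.

Section 2 states the model, Section 3 gives the results, and Section 4 discusses their implications and limits. Related work and all proofs are in the appendices.

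### 1.1 Notation

We write $T=\log N$, $*$ for convolution, and $\zeta\cdot x=\sum_i\zeta_ix_i$ for complex $\zeta$. The symbols $c,C,\lesssim,\asymp$ involve positive constants that may depend on $d$ and on the model, but not on $N$. Gaussian mixtures are finite and have positive component variances.

## 2 The Lineage Hypothesis

There are $K$ independent domains, one per base model. As in [JSKZ25], scores and capabilities are related by $x=Gz$, and domain $k$ has the SCM $z=A_kz+\Omega_k^{1/2}\epsilon$. Here $A_k$ is strictly lower triangular, $\Omega_k$ is positive diagonal, and the sources $\epsilon_i$ are independent with unit variance. Source laws may depend on $k$.

The data reveal the column space of $G$, so we take $G$ to be an invertible $d\times d$ matrix. Put
$$B_k=\Omega_k^{-1/2}(I-A_k),\qquad M_k=B_kG^{-1}.$$
The **hierarchy** is the chain $E_1\subset\dots\subset E_d$, where $E_i$ is spanned by the first $i$ rows of $G^{-1}$, or equivalently of any $M_k$. This is the object that HCA identifies. The **error** of an estimate is $\max_i\|\mathrm{Proj}_{\hat E_i}-\mathrm{Proj}_{E_i}\|$.

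**Hypothesis 1 (Additive fine-tuning).** Each fine-tuning run in domain $k$ adds an independent copy of $\xi=M_k^{-1}\epsilon$ to the scores of its parent.

**Hypothesis 2 (Uniform lineage).** All earlier fine-tunes are equally likely to be the parent. The base model is $n_0$ times as likely as each of them, for an integer $n_0\ge1$.

Thus direct fine-tunes follow the model of [JSKZ25] exactly, and later generations satisfy the same structural equations with accumulated sources. We represent the base model by $n_0$ copies at the origin.

**Definition 1.** Let $x_1=\dots=x_{n_0}=0\in\mathbb R^d$. For $n\ge n_0$ let
$$x_{n+1}=x_{\pi_{n+1}}+\xi_{n+1},$$
where $\pi_{n+1}$ is uniform on $\{1,\dots,n\}$, the increments are copies of $\xi$, and all these variables are independent. The **snapshot** at time $n$ is the unordered set of scores, $\mu_n=\sum_{v\le n}\delta_{x_v}$. The full history up to time $n$ is $\mathcal F_n$.

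Our information bound does not use the causal form of $\xi$. It holds for the following families.

**Assumption 1 (Regularity).** The increment has a density $p_\theta>0$ that is continuously differentiable in $\theta$, where $\theta$ ranges over a closed ball $\Theta\subset\mathbb R^\ell$. With $s_\theta=\nabla_\theta\log p_\theta$, for all $\theta$ and $x$,
$$p_\theta(x)\le\bar p\,e^{-c|x|},\qquad e^{c|s_\theta(x)|}p_\theta(x)\le C\,(p_\theta+p_\theta*p_\theta)(x).$$

The second inequality holds whenever the score is bounded. Assumption 1 also holds for invertible linear images of independent Gaussian mixtures (Appendix D).

## 3 Learning Hierarchical Capabilities from Related Models

### 3.1 The Information in a Snapshot

The score of the full history is $S=\sum_{n>n_0}s_\theta(\xi_n)$. The trace of the Fisher information of the snapshot is therefore
$$I_N(\theta)=\mathbb E_\theta\big|\mathbb E_\theta[S\mid\mu_N]\big|^2 .$$
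Integrating $\nabla_\theta\mathbb E_\theta F=\mathbb E_\theta[FS]$ along a segment shows that the laws $P_\theta$ of the snapshot satisfy
$$\mathrm{TV}(P_\theta,P_{\theta'})\le|\theta-\theta'|\,\sup_\Theta I_N^{1/2}.\tag{1}$$

**Theorem 1.** *Under Assumption 1 there is a constant $C$ such that, for all $n_0\ge1$ and $N\ge\max(16,4n_0)$,*
$$\sup_{\theta\in\Theta}I_N(\theta)\le C\Big[n_0(\log N)^2+(\log N)^{d+3}(\log\log N)^2\Big].$$

The base model has about $n_0\log(N/n_0)$ direct fine-tunes. Up to logarithmic factors, the entire snapshot is worth no more than these alone.

The proof rests on the commutativity of convolution. Perturbing a late increment has almost the same effect on the snapshot as a smaller perturbation of an early one, so the whole score can be moved to the first few births. The move leaves behind terms that involve pairs of models. Their variance is governed by the *volume* of the cloud, about $T^d$, rather than by the number of points in it.

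For the converse, let $\varphi_\theta(\zeta)=\mathbb E_\theta e^{\zeta\cdot\xi}$.

**Assumption 2 (Non-degeneracy).** At an interior point $\theta_0$ of $\Theta$ there are frequencies $\omega_1,\dots,\omega_\ell\in\mathbb R^d$ such that
$$\operatorname{Re}\varphi_{\theta_0}(i\omega_j)=\tfrac12,\qquad\nabla_\zeta\varphi_{\theta_0}(i\omega_j)\ne\nabla_\zeta\varphi_{\theta_0}(0),$$
and the vectors $\nabla_\theta\operatorname{Re}\varphi_{\theta_0}(i\omega_j)$ are linearly independent.

**Theorem 2.** *Fix $n_0$ and $\varepsilon>0$. Under Assumptions 1 and 2 there are a ball $\Theta_0$ around $\theta_0$, a constant $C$ and estimators $\hat\theta(\mu_N)$ such that, for all large $N$,*
$$\sup_{\theta\in\Theta_0}\mathbb P_\theta\Big(|\hat\theta-\theta|>C\,\frac{(\log\log N)^{3/2}}{(\log N)^{(d+2)/2}}\Big)\le\varepsilon .$$
*In particular, by (1), $\sup_\Theta I_N\gtrsim(\log N)^{d+2}/(\log\log N)^3$.*

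The estimator uses the Fourier–Laplace transform of the snapshot near the frequencies of Assumption 2. There, inherited fluctuations and fresh noise grow at the same rate, which makes the size of the transform unusually sensitive to $\theta$.

### 3.2 Lineage-Corrected HCA

A simpler method handles unknown source laws. For a multi-index $\alpha\neq0$, let $\mathrm{cum}_\alpha(\mu_n)$ be the corresponding cumulant of the empirical distribution $\mu_n/n$.

**Proposition 1.** *Fix $n_0$ and $\alpha\ne0$. Uniformly over laws with $\mathbb Ee^{c|\xi|}\le C$,*
$$\frac{\mathrm{cum}_\alpha(\mu_N)}{\log N}=\mathbb E\xi^\alpha+O_P\Big(\frac1{\log N}\Big),\tag{2}$$
$$\frac{\mathrm{cum}_\alpha(\mu_N)-\mathrm{cum}_\alpha(\mu_{\lfloor N/2\rfloor})}{\log2}=\mathbb E\xi^\alpha+O_P\Big(\frac{(\log N)^{|\alpha|}}{\sqrt N}\Big).\tag{3}$$

So the *cumulants* of a snapshot estimate the *moments* of an increment. This leads to the following algorithm.

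**1. Moment extraction.** In each domain, estimate the moments of $\xi$ up to order four. Use (3) if the older half is marked, and (2) otherwise. Convert these moments to cumulants.

**2. Unmixing.** Whiten the fourth cumulant tensor using the estimated covariance $\hat\Sigma$ of $\xi$, and contract it twice with a standard Gaussian vector. Let $\hat O$ hold the eigenvectors of the resulting matrix, and set $\hat M_k=\hat O^\top\hat\Sigma^{-1/2}$.

**3. Order alignment.** Order the rows of $\hat M_1$ and $\hat M_2$ to minimize the Frobenius norm of the strictly upper triangular part of $\hat M_2\hat M_1^{-1}$. Let $\hat E_i$ be the span of the first $i$ rows of $\hat M_1$.

**Remark 1.** Step 1 matters even for consistency. By (2), a snapshot's covariance is asymptotically proportional to $\mathbb E\xi\xi^\top$, and $M_k\mathbb E[\xi\xi^\top]M_k^\top=I+\mathbb E\epsilon\,\mathbb E\epsilon^\top$. If two sources have nonzero mean, this matrix is not diagonal. Any ICA method that returns uncorrelated components of the snapshot is then inconsistent.

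### 3.3 Guarantees for the Hierarchy

**Theorem 3.** *Assume Hypotheses 1 and 2. Fix $d\ge2$, $K\ge2$ and $n_0$, and let each domain have $N$ models, with $N$ large. Put $\delta_N=(\log N)^{-(d+3)/2}/\log\log N$.*

*(a) Let the sources be Gaussian mixtures. For any $G$ and $B_1,\dots,B_K$ there are $c>0$ and mixing matrices $G_N\to G$ such that no estimator based on the $K$ snapshots has error below $c\delta_N$ with probability at least $2/3$ under both $G$ and $G_N$. This holds even if the source laws and all $B_k$ are known.*

*(b) With such sources, let $G=\Omega_k=I$, and let the graph have one edge, of weight $k\delta$ in domain $k$. There is $c>0$ such that, if $0<\delta\le c\delta_N$, no test based on the snapshots decides between $z_1\to z_2$ and $z_2\to z_1$ with success probability at least $2/3$ in both cases.*

*(c) Let the sources be known, non-Gaussian mixtures of centered Gaussians. For each $\varepsilon>0$, every parameter value has a neighborhood on which some estimator based on the snapshots has error at most $C(\log\log N)^{3/2}(\log N)^{-(d+2)/2}$ with probability at least $1-\varepsilon$.*

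*(d) Let the sources be unknown, with an exponential moment and nonzero fourth cumulants. Suppose $(A_1)_{i+1,i}\ne(A_2)_{i+1,i}$ for all $i<d$. Then lineage-corrected HCA has error $O_P(1/\log N)$ from the snapshots, and error $O_P((\log N)^4/\sqrt N)$ if the older half of each domain is marked.*

By (a) and (b), accuracy $\delta$ from scores alone requires $\log N\ge\delta^{-2/(d+3)+o(1)}$. By (d), $N=\delta^{-2-o(1)}$ suffices for a fixed hierarchy once each model carries one extra bit. The table gives the case $d=3$ studied in [JSKZ25]. It assumes the sources of (c) and the weights of (d), and omits $\log\log N$ factors.

| Data in each domain | Local lower bound on error | Attained error |
|---|---|---|
| Scores only | $(\log N)^{-3}$ | $(\log N)^{-5/2}$ |
| Scores, older half marked | $N^{-1/2}$ | $(\log N)^4N^{-1/2}$ |
| Scores and parents | $N^{-1/2}$ | $N^{-1/2}$ |

The two $N^{-1/2}$ lower bounds hold because the full history has information $O(N)$. The last rate comes from applying steps 2 and 3 to the sample cumulants of the observed increments.

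## 4 Discussions

**For leaderboard analysts:** Under our hypotheses, the number of entries greatly overstates the evidence in their scores, even after controlling for the base model. No improvement to the estimator can restore a polynomial rate.

**For leaderboard maintainers:** Dates and parent links carry almost all of the information in this model. Two archived copies of a leaderboard, taken at sizes $N/2$ and $N$, already give a nearly parametric rate.

**On the scope of the results:** The theorems are asymptotic in $N$ for fixed $d$. At a few hundred models per family they give no numerical restriction, and they do not show that the hierarchy reported in [JSKZ25] is wrong. We have not tested Hypotheses 1 and 2 on data. They exclude model merging, score-dependent or preferential choice of parents, and saturation of scores, any of which may change the rates. We also leave a gap between the exponents $d+2$ and $d+3$, and conjecture that $d+2$ is correct.

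# Appendices

## A Related Work

**Causal representation learning.** Linear CRL from general environments is identifiable up to known ambiguities [JS24, JSKZ25, CLW26]. Recent work gives polynomial rates for interventional CRL [AVST24, LJA26] and sharp rates for multi-environment ICA [Bi+26]. These rates assume independent samples within each environment. Steps 2 and 3 of our algorithm adapt standard ideas from cumulant ICA [CS93], LiNGAM [SHHK06] and HCA.

**Inference from related individuals.** That shared ancestry invalidates independence is classical in comparative biology [Fel85]. With a known tree, the effective sample size for the ancestral state can stay bounded [Ané08]. The closest work we know estimates the variance of Brownian traits on an unknown Yule tree from summary statistics [CS13, BS15]. We know of no earlier information bound that covers all procedures in this hidden-tree setting. The broken sample problem [BH05] shows a related loss of information when the pairing between two samples is hidden.

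**Branching random walks and urns.** Definition 1 is a Pólya urn with infinitely many colors, whose rescaled empirical law is asymptotically Gaussian [BT17, MM17]. Such limits do not bound the information in fine features of the cloud. Proposition 1 is a short application of the analytic martingales of [Big92]. The threshold at half the growth rate is classical for urns [AK68, Jan04]. We also use Hoppe's urn [Hop84] and the hook-length formula for trees [Knu98]. The transport of the score in Theorem 1 and the estimator in Theorem 2 are, to our knowledge, new.

## B Proof of Theorem 1

Fix $\theta$ and one coordinate $s$ of the score. Write $p=p_\theta$ and $q=sp$, so that $\int q=0$. Constants in this appendix do not depend on $\theta$ or $n_0$. Define
$$\lambda_n=\mu_n*p,\qquad f_n=\mu_n*p*(s^2p),\qquad V_n=\mathbb E\int\frac{f_n(z)}{\bar p+\lambda_n(z)}\,dz .$$
For a bounded measurable function $F$ of $\mu_N$, put $a_n=\mathbb E[F\,s(\xi_{n+1})]$ and $b_n=na_n$.

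### B.1 Moving the Score Backward in Time

**Lemma 1.** *Let $n_0\le n\le N-2$ and $r=\min(n+1,N-n)$. There is an $\mathcal F_{n+r}$-measurable variable $U_n$, not depending on $F$, with*
$$b_{n+1}-b_n=\mathbb E[FU_n],\qquad\mathbb E[U_n\mid\mathcal F_n]=0,\qquad\mathbb EU_n^2\lesssim(1+V_n)/r^2 .$$
*Also $b_{n_0}=\mathbb E[FU_*]$ for some $U_*$, not depending on $F$, with $\mathbb EU_*^2\lesssim n_0$.*

*Proof.* **Step 1: swapping two births.** Let $\rho=\lambda_n/n$ and $\dot\rho=(\mu_n*q)/n$. The snapshots form a Markov chain, so we can define
$$u(y,z)=\mathbb E[F\mid\mu_{n+2}=\mu_n+\delta_y+\delta_z]$$
through its transition kernel. This function is symmetric in $y,z$. Conditioning on $\mathcal F_n$ gives
$$a_n=\mathbb E\iint\dot\rho(y)\,\frac{n\rho(z)+p(z-y)}{n+1}\,u,\qquad a_{n+1}=\mathbb E\iint\rho(y)\,\frac{n\dot\rho(z)+q(z-y)}{n+1}\,u .$$
By symmetry the terms with a factor $n$ cancel in the difference. Thus $(n+1)(a_{n+1}-a_n)=\mathbb E\iint Qu$, where
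$$Q(y,z)=\rho(y)q(z-y)-\dot\rho(y)p(z-y).$$
Since $p*q=q*p$,
$$\int Q(y,z)\,dy=0\ \text{ for every }z,\qquad\int Q(y,z)\,dz=-\dot\rho(y).\tag{4}$$
For any kernel $J$ write $J^\circ(y,z)=J(y,z)-\rho(z)\int J(y,z')\,dz'$. Put $Q'=\dot\rho(y)p(z-y)/(n+1)$. The kernel in the formula for $a_n$ equals $\dot\rho(y)\rho(z)+(Q')^\circ$, and $Q^\circ=Q+\dot\rho(y)\rho(z)$. Hence
$$b_{n+1}-b_n=(n+1)(a_{n+1}-a_n)+a_n=\mathbb E\iint(Q+Q')^\circ\,u .$$

**Step 2: separating dense and sparse regions.** Let $R=\{z:\lambda_n(z)\ge\bar p\}$ and $J=Q1_{z\notin R}+Q'$. Define
$$g_1=\frac{(Q1_{z\in R})^\circ}{\rho(y)\rho(z)},\qquad g_2(y)=\frac{\int J(y,z)\,dz}{\rho(y)},\qquad g_3=\frac{J}{\rho(y)p(z-y)} .$$
Then
$$(Q+Q')^\circ=(g_1-g_2)\,\rho(y)\rho(z)+g_3\,\rho(y)p(z-y).\tag{5}$$
We take means and $L^2$ norms of each $g_i$ under the probability density in its denominator. By (4), $g_2$ and $g_3$ have mean zero, and $g_1$ has mean zero in each variable separately.

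Cauchy–Schwarz gives $\dot\rho^2/\rho\le\mu_n*(s^2p)/n$, and therefore
$$\int\frac{Q(y,z)^2}{\rho(y)p(z-y)}\,dy\le\frac{4f_n(z)}n .$$
Centering does not increase the norm, and $p\le\bar p$. Thus
$$\|g_1\|^2\le4\bar p\int_R\frac{f_n}{\lambda_n},\qquad\|g_2\|^2\le\|g_3\|^2\le\frac8n\int_{R^c}f_n+\frac{2\,\mathbb Es(\xi)^2}{(n+1)^2}.$$
By the definition of $R$,
$$\mathbb E\big[\|g_1\|^2+n\|g_3\|^2\big]\lesssim1+V_n.\tag{6}$$

**Step 3: averaging over the next $r$ births.** Deleting the first $n$ models splits models $n+1,\dots,n+r$ into subtrees, which we call clusters. A given partition of these labels into $t$ clusters of sizes $k_1,\dots,k_t$ has probability
$$\frac{n^t\prod_i(k_i-1)!}{n(n+1)\cdots(n+r-1)},$$
independently of $\mathcal F_n$. In particular the partition is exchangeable.

Given $\mathcal F_n$ and the partition, the clusters are independent. Cluster $i$ starts at a point $Y_i\sim\rho$ and grows by uniform attachment to size $k_i$. If $k_i\ge2$, its second point $Y_i'$ is $Y_i$ plus an independent increment. The law of its sequence of points depends on its labels only through $k_i$. So, given $\mathcal F_n$ and the collection of these sequences, the labels are distributed uniformly among the clusters, subject to their sizes.

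Consequently, labels $n+1$ and $n+2$ fall in clusters $i\ne j$ with conditional probability $k_ik_j/(r(r-1))$, in which case $(x_{n+1},x_{n+2})=(Y_i,Y_j)$. Both fall in cluster $i$ with conditional probability $k_i(k_i-1)/(r(r-1))$, in which case $(x_{n+1},x_{n+2})=(Y_i,Y_i')$.

Given only $\mathcal F_n$, the pair $(x_{n+1},x_{n+2})$ has subdensity $\frac n{n+1}\rho(y)\rho(z)$ on the event that the labels are in different clusters, and $\frac1{n+1}\rho(y)p(z-y)$ on its complement. Moreover, $\mathbb E[F\mid\mathcal F_{n+r}]$ is a function of $\mu_{n+r}$ and does not depend on the labels. By (5), we obtain $b_{n+1}-b_n=\mathbb E[FU_n]$ for
$$U_n=\frac{n+1}{r(r-1)}\Big[\frac1n\sum_{i\ne j}k_ik_j\big(g_1(Y_i,Y_j)-g_2(Y_i)\big)+\sum_ik_i(k_i-1)\,g_3(Y_i,Y_i')\Big].$$

Given $\mathcal F_n$ and the sizes, every summand is centered, so $\mathbb E[U_n\mid\mathcal F_n]=0$. Summands involving $g_1$ are orthogonal for distinct unordered pairs $\{i,j\}$. Those involving $g_2$, or $g_3$, are orthogonal for distinct $i$.

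Any $a\le4$ specified labels form a specified partition with $t$ blocks with probability $O(n^{t-a})$. Since $2\le r\le2n$, counting tuples of labels gives
$$\mathbb E\sum_{i\ne j}k_i^2k_j^2\lesssim r^2,\qquad\mathbb E\sum_ik_i^2\lesssim r,\qquad\mathbb E\sum_ik_i^2(k_i-1)^2\lesssim r^2/n .$$
It follows that
$$\mathbb E[U_n^2\mid\mathcal F_n]\lesssim r^{-4}\big(r^2\|g_1\|^2+r^3\|g_2\|^2+nr^2\|g_3\|^2\big),$$
and (6) gives the variance bound.

Finally take $n=n_0$, so that $r=n_0+1$, $\rho=p$ and $x_{n_0+1}=\xi_{n_0+1}$. Label $n_0+1$ lies in cluster $i$ with conditional probability $k_i/r$. Hence $U_*=(n_0/r)\sum_ik_i\,s(Y_i)$ has the required properties. ∎

### B.2 Bounding the Volume Term

**Lemma 2.** $\sum_{n=n_0}^{N-2}V_n/n\lesssim n_0+T^{d+1}(\log T)^2$.

*Proof.* Since $\int f_n\lesssim n$, the indices $n<2n_0$ contribute $O(n_0)$.

For small $c'>0$, the $(n+1)$-th birth multiplies $\mathbb E\sum_ve^{c'|x_v|}$ by at most $1+C/n$. Hence $\mathbb E\int e^{c'|z|}f_n\le N^{O(1)}$. The complement of a ball $\mathcal B$ of radius $O(T)$ therefore contributes $O(1)$ to each $V_n$.

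Write $\lambda_n^{(j)}=\mu_n*p^{*j}$. Splitting at $|s|=C'\log T$ for a large $C'$, Assumption 1 gives
$$s^2p\lesssim(\log T)^2p+T^{-2}p*p,\qquad\text{so}\qquad f_n\lesssim(\log T)^2\lambda_n^{(2)}+T^{-2}\lambda_n^{(3)}.$$
As $\mathcal B$ has volume $O(T^d)$, it suffices to prove, for each fixed $z$,
$$\sum_{n_0\le n<N}\frac1n\,\mathbb E\frac{\lambda_n^{(2)}}{\bar p+\lambda_n}\lesssim T,\qquad\quad\mathbb E\frac{\lambda_n^{(3)}}{\bar p+\lambda_n}\lesssim T^2\quad(2n_0\le n\le N-2).\tag{7}$$

For the first bound, $\lambda_{n+1}(z)-\lambda_n(z)=p(z-x_{n+1})$ lies in $[0,\bar p]$ and has conditional mean $\lambda_n^{(2)}(z)/n$. Since $t\le2\log(1+t)$ on $[0,1]$, the sum is bounded by a telescoping sum, which is at most $2\,\mathbb E\log(1+\lambda_N/\bar p)\le2\log(1+N)$.

For the second, let $\mathcal E=\{\pi_{n+2}=n+1\}$. We have
$$\mathbb E[1_{\mathcal E}\,p(z-x_{n+2})\mid\mathcal F_n]=\frac{\lambda_n^{(3)}(z)}{n(n+1)},\qquad\lambda_{n+2}\le2(\bar p+\lambda_n).$$
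Thus
$$\mathbb E\frac{\lambda_n^{(3)}}{\bar p+\lambda_n}\le2n(n+1)\,\mathbb E\Big[1_{\mathcal E}\frac{p(z-x_{n+2})}{\lambda_{n+2}(z)}\Big].\tag{8}$$
Merge the copies of the base model into one root. At time $n+2$, condition on the resulting tree and its positions, but not on the birth order. The tree has $m=n+3-n_0\ge n/2+3$ vertices. Call its height $H$.

All birth orders that put parents before children have the same likelihood. By the hook-length formula there are $m!/\prod_vh_v$ of them, where $h_v$ is the size of the subtree at $v$. A given leaf is therefore born last with probability
$$\frac1m\prod_{a}\frac{h_a}{h_a-1}\le\frac{H+1}m .$$
Here the product is over its proper ancestors, the $j$-th of which has $h_a\ge j+1$. Applying this twice, a given vertex is last and its parent second to last with probability $O((H+1)^2/n^2)$.

The shares $p(z-x_v)/\lambda_{n+2}(z)$ sum to at most one, so (8) is $O(\mathbb E(H+1)^2)$. Finally,
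$$\mathbb E2^H\le\mathbb E\sum_{v\le N}2^{\mathrm{depth}(v)}=n_0\prod_{j=n_0}^{N-1}(1+2/j)\le N^2,$$
which gives $\mathbb E(H+1)^2\lesssim T^2$. ∎

### B.3 Completing the Proof

Let $w_n=\sum_{j=n+1}^{N-1}1/j$. Summation by parts and Lemma 1 give
$$\mathbb E[FS]=\sum_{n=n_0}^{N-1}\frac{b_n}n=\mathbb E[FU],\qquad U=w_{n_0-1}U_*+\sum_{n=n_0}^{N-2}w_nU_n .$$
Since $F$ is arbitrary, $\mathbb E[S\mid\mu_N]=\mathbb E[U\mid\mu_N]$. This coordinate therefore contributes at most $\mathbb EU^2$ to $I_N$.

For $n\ge n_0$ we have $w_n\le\min(T,(N-n)/n)$, so $w_n/r\le T/n$. Also $U_n$ and $U_{n'}$ are orthogonal when $n'>2n$. Hence
$$\mathbb EU^2\lesssim n_0T^2+T^2\sum_{n\le n'\le2n}\frac{\sqrt{(1+V_n)(1+V_{n'})}}{nn'}\lesssim n_0T^2+T^2\sum_n\frac{1+V_n}n .$$
Lemma 2 completes the proof. ∎

## C Details of the Estimators and Their Guarantees

From now on $n_0$ is fixed. Define
$$Z_n(\zeta)=\sum_{v\le n}e^{\zeta\cdot x_v},\qquad\beta=2\operatorname{Re}\varphi(\zeta),\qquad\gamma=\varphi(\zeta+\bar\zeta),\qquad\kappa=\gamma-\beta,\qquad\nu=\kappa/\gamma .$$
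We repeatedly use the identity
$$\mathbb E[e^{\zeta\cdot x_{n+1}}\mid\mathcal F_n]=\varphi(\zeta)Z_n(\zeta)/n.\tag{9}$$

### C.1 Proof of Proposition 1

Let $\Pi_n(a)=n_0\prod_{j=n_0}^{n-1}(1+a/j)$. For $a$ near $1$ we have $|\Pi_n(a)|\asymp n^{\operatorname{Re}a}$. By (9), $W_n(\zeta)=Z_n(\zeta)/\Pi_n(\varphi(\zeta))$ is a martingale. It is holomorphic near $0$, satisfies $W_n(0)=1$, and obeys
$$\mathbb E|W_{n+1}-W_n|^2\le\frac{\gamma\,\Pi_n(\gamma)}{n\,|\Pi_{n+1}(\varphi)|^2}\lesssim n^{\gamma-\beta-1}\le n^{-2+C|\zeta|}.\tag{10}$$

Cauchy's formula on a polydisc of radius $c/\log(n+1)$ shows that the martingale $\partial^\alpha W_n(0)$ has increments of variance $O((\log(n+1))^{2|\alpha|}/n^2)$. So it is $O_P(1)$, and it changes by $O_P(T^{|\alpha|}/\sqrt N)$ between times $\lfloor N/2\rfloor$ and $N$. The same holds for $\partial^\alpha\log W_n(0)$, which is a fixed polynomial in derivatives of order at most $|\alpha|$.

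Now $\mathrm{cum}_\alpha(\mu_n)=\partial^\alpha\log Z_n(0)$ and $\log Z_n=\log W_n+\log\Pi_n(\varphi)$. Uniformly on a fixed polydisc,
$$\log\Pi_N(\varphi)=\varphi\log N+O(1),\qquad\log\frac{\Pi_N(\varphi)}{\Pi_{\lfloor N/2\rfloor}(\varphi)}=\varphi\log2+O(1/N).$$
Differentiating by Cauchy's formula proves (2) and (3). ∎

By (10), $W_N$ is also bounded in $L^2$ on a fixed polydisc. Cauchy's formula therefore gives, for small $t>0$,
$$\mathbb P\Big(\sup_{|\zeta|\le t}|W_N(\zeta)-1|>\tfrac12\Big)\lesssim t^2.\tag{11}$$

### C.2 Fluctuations near a Critical Frequency

Fix one frequency $\omega$ from Assumption 2. Let $\zeta,\zeta'$ range over a small ball $\mathcal P\subset\mathbb C^d$ around $i\omega$, and let $\theta$ range over a small ball around $\theta_0$. All bounds below are uniform over these sets, and primes denote evaluation at $\zeta'$. Define
$$D_n(\zeta)=\nu\,|Z_n(\zeta)|^2-Z_n(\zeta+\bar\zeta),$$
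$$\chi=\varphi(\bar\zeta+\zeta')-\varphi(\bar\zeta)-\varphi(\zeta'),\qquad\Gamma(t)=\int_0^te^{\chi\tau}\,d\tau .$$

**Lemma 3.** $\ |\mathbb E\,D_N(\zeta)D_N(\zeta')|\lesssim N^{\beta+\beta'}\big(1+|\kappa\kappa'|\,|\Gamma(T)|^2\big)$.

*Proof.* Number $\zeta,\bar\zeta,\zeta',\bar\zeta'$ as $1,2,3,4$. For $B\subseteq\{1,2,3,4\}$, let $\varphi_B$ and $Z_B$ be evaluated at the sum of the corresponding arguments. Each partition of $\{1,2,3,4\}$ has a moment $m_n=\mathbb E\prod_BZ_B$ and an exponent $a=\sum_B\varphi_B$. Expanding the product at time $n+1$ and using (9) gives
$$m_{n+1}=(1+a/n)\,m_n+g_n/n,$$
where $g_n$ is a linear combination, with bounded coefficients, of the moments of strictly coarser partitions.

At $\theta=\theta_0$ and $\zeta=\zeta'=i\omega$, the values of $\operatorname{Re}\varphi_B$ are:

- $1/2$ for singletons and triples;
- $1$ for the pairs $12,34,14,23$ and for the full set;
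- less than $1$ for the pairs $13,24$, because $\xi$ has a density.

Call a partition *leading* if all its blocks are singletons or belong to $\{12,34,14,23\}$. Leading partitions have $\operatorname{Re}a=2$, and all others have $\operatorname{Re}a<2$. Every coarsening of a non-leading partition is non-leading.

Choose $\eta\in(0,1/4]$ small and shrink the neighborhoods so that $\operatorname{Re}a\le2-2\eta$ for non-leading partitions, $|\operatorname{Re}a-2|\le\eta/4$ for leading ones, and $|\chi|\le\eta/4$. By induction from the coarsest partition, non-leading moments are $O(n^{2-\eta})$ and all moments are $O(n^{2+\eta})$.

Identity (9) gives $\mathbb E[D_{n+1}\mid\mathcal F_n]=(1+\beta/n)D_n$. Put $\sigma=\beta+\beta'$ and
$$m_n^{(2)}=\mathbb E[Z_{14}Z_{23}],\qquad m_n^{(3)}=\mathbb E[Z_{14}Z_2Z_3],\qquad m_n^{(4)}=\mathbb E[D_nD_n'] .$$
Collecting the non-leading terms into remainders, we obtain
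$$\begin{aligned}
m^{(2)}_{n+1}&=\Big(1+\frac{\sigma+\chi+\bar\chi}n\Big)m^{(2)}_n+O(n^{1-\eta}),\\
m^{(3)}_{n+1}&=\Big(1+\frac{\sigma+\bar\chi}n\Big)m^{(3)}_n+\frac{\varphi_{23}}n\,m^{(2)}_n+O(n^{1-\eta}),\\
m^{(4)}_{n+1}&=\Big(1+\frac\sigma n\Big)m^{(4)}_n+\frac{2\nu\nu'}n\operatorname{Re}\big(\varphi_{14}m^{(3)}_n\big)+O(n^{1-\eta}).
\end{aligned}$$

We solve these with the following rule. Suppose that $m_n=O(n^{2+\eta})$, that $a$ is bounded with $|\operatorname{Re}a-2|\le\eta/4$, and that
$$m_{n+1}=(1+a/n)m_n+n^{a-1}\Phi(\log n)+O(n^{1-\eta}),$$
where $\Phi(t)$ and its derivative are $O(e^{\eta t})$. Then $n^{-a}m_n-\int_0^{\log n}\Phi$ has increments $O(n^{1-\eta-\operatorname{Re}a})$, which are summable. Hence
$$m_n=n^a\Big(c_0+\int_0^{\log n}\Phi\Big)+O(n^{2-\eta}),\qquad c_0=O(1).$$

Apply the rule three times. There are bounded $c_1,c_2,c_3$, with $c_1$ real, such that up to $O(n^{2-\eta})$, and with $\Gamma=\Gamma(\log n)$,
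$$m^{(2)}_n=c_1n^{\sigma+\chi+\bar\chi},\qquad m^{(3)}_n=n^{\sigma+\bar\chi}(c_2+c_1\varphi_{23}\Gamma),$$
$$m^{(4)}_n=n^\sigma\Big(c_3+2\nu\nu'\operatorname{Re}(c_2\varphi_{14}\bar\Gamma)+\nu\nu'c_1|\varphi_{14}|^2|\Gamma|^2\Big).$$
The last line uses $\varphi_{23}=\overline{\varphi_{14}}$ and $\frac d{dt}|\Gamma|^2=2\operatorname{Re}(\Gamma e^{\bar\chi t})$. Since $|\nu|\asymp|\kappa|$, the lemma follows. ∎

Set $h=(2d+4)(\log T)/T$.

**Lemma 4.** *Let $\Lambda\subset\mathcal P$ have volume at least $ch$, and suppose $h/2\le\kappa\le3h$ on $\Lambda$. Then the average of $N^{-\gamma-\gamma'}|\mathbb E\,D_ND_N'|$ over $\Lambda\times\Lambda$ is $O(hT^{1-d})$.*

*Proof.* Let $\kappa_*=(\kappa+\kappa')/2$. Direct expansion gives
$$\operatorname{Re}\chi=\kappa_*-\Delta,\qquad\Delta=\tfrac12\mathbb E|e^{\zeta\cdot\xi}-e^{\zeta'\cdot\xi}|^2\ge c|\zeta-\zeta'|^2 .$$
The inequality follows from Taylor's formula on the small ball $\mathcal P$, since $\xi$ has a density. By Lemma 3, the quantity being averaged is at most a constant times $e^{-2\kappa_*T}(1+h^2|\Gamma(T)|^2)$.

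If $\operatorname{Re}\chi\le\kappa_*/2$, this is $O(T^2e^{-hT/2})=O(T^{-d})$. Otherwise $h/4\le\operatorname{Re}\chi\le3h$ and $|\Gamma(T)|\le2e^{T\operatorname{Re}\chi}/|\chi|$. In both cases it is at most a constant times
$$T^{-d}+1\{h/4\le\operatorname{Re}\chi\le3h\}\;e^{-2cT|\zeta-\zeta'|^2}\,h^2/|\chi|^2 .$$

Fix $\zeta$. The function $\chi$ is holomorphic in $\zeta'$, with gradient close to $\nabla\varphi_{\theta_0}(0)-\nabla\varphi_{\theta_0}(i\omega)\ne0$. After renumbering coordinates, $\zeta'\mapsto(\chi,\zeta'_2,\dots,\zeta'_d)$ is injective on $\mathcal P$, with Jacobian bounded below.

Integrate the second term in these coordinates. The last $d-1$ complex coordinates contribute $O(T^{1-d})$. The integral of $h^2/|\chi|^2$ over the vertical strip equals $\pi h^2\log12$. Dividing by the volume of $\Lambda$ proves the claim. ∎

### C.3 Proof of Theorem 2

Choose small balls $\mathcal P_j$ around the points $i\omega_j$, and then a sufficiently small closed ball $\Theta_0$ around $\theta_0$.

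**Preliminary estimate.** Some finite list of moments of $\xi$ has injective derivative at $\theta_0$. Otherwise, by analyticity, some directional derivative of $\varphi_\theta$ in $\theta$ would vanish for all $\zeta$, contradicting Assumption 2. Matching these moments to (2) over $\Theta_0$ estimates $\theta$ with error $O_P(1/T)$, uniformly. Let $\tilde\theta$ be this estimate rounded to the nearest point of $\Theta_0\cap(\theta_0+T^{-1}\mathbb Z^\ell)$.

**Refinement.** Put
$$\Lambda_j=\{\zeta\in\mathcal P_j:h\le\kappa_{\tilde\theta}(\zeta)\le2h\}.$$
The function $\kappa_{\theta_0}$ vanishes at $i\omega_j$, where $\partial\kappa/\partial\zeta=\nabla\varphi(0)-\nabla\varphi(i\omega_j)\neq0$. So for small $\Theta_0$ and large $N$, the layer $\Lambda_j$ has volume at least $ch$.

Write $\langle f\rangle_j$ for the average of $N^{-\gamma_{\tilde\theta}(\zeta)}f(\zeta)$ over $\Lambda_j$. Define
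$$\Psi_j(\vartheta)=\frac{\big\langle\nu_\vartheta(\zeta)|Z_N(\zeta)|^2-Z_N(\zeta+\bar\zeta)\big\rangle_j}{\langle|Z_N|^2\rangle_j},\qquad\hat\theta\in\arg\min_{\vartheta\in\Theta_0}|\Psi(\vartheta)| .$$
The gradient of $\Psi_j$ is a weighted average of $\nabla_\vartheta\nu_\vartheta(\zeta)$ over $\Lambda_j$. Whatever the data, it is close to $-2\nabla_\theta\operatorname{Re}\varphi_{\theta_0}(i\omega_j)$. These vectors are independent, so $|\Psi(\vartheta)-\Psi(\theta)|\ge c|\vartheta-\theta|$ on $\Theta_0$. Hence $|\hat\theta-\theta|\lesssim|\Psi(\theta)|$ for the true parameter $\theta$.

**Numerator.** With probability at least $1-\varepsilon/3$ we have $|\tilde\theta-\theta|\le C/T$, which leaves $O(1)$ possible values of $\tilde\theta$. For each of them and large $N$, we have $h/2\le\kappa_\theta\le3h$ and $N^{\gamma_\theta-\gamma_{\tilde\theta}}\asymp1$ on $\Lambda_j$. Apply Lemma 4, Markov's inequality and a union bound over these values. Outside a further event of probability $\varepsilon/3$,
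$$|\langle D_N\rangle_j|\lesssim(hT^{1-d})^{1/2}=o(1)\quad\text{for all }j .$$

**Denominator.** If the balls $\mathcal P_j$ are small enough, (11) gives $\langle Z_N(\zeta+\bar\zeta)\rangle_j\ge c$ for all $j$, outside one more event of probability $\varepsilon/3$. Since $0<\nu_\theta\lesssim h$ on $\Lambda_j$,
$$h\,\langle|Z_N|^2\rangle_j\gtrsim\langle Z_N(\zeta+\bar\zeta)\rangle_j+\langle D_N\rangle_j\ge c/2 .$$
Therefore $|\hat\theta-\theta|\lesssim h^{3/2}T^{(1-d)/2}\asymp(\log T)^{3/2}T^{-(d+2)/2}$. ∎

## D Proof of Theorem 3

**Regularity.** Let $\xi=L\epsilon$ with Gaussian-mixture sources, where $L$ is a smooth function of $\theta$ with values in a compact set of invertible matrices. A Gaussian-mixture density $f$ satisfies $|f'/f|(y)\lesssim1+|y|$. Comparison with a component of largest variance gives $(f*f)(y)\gtrsim e^{cy^2}f(y)$. Hence
$$|s_\theta(x)|\lesssim1+|x|^2,\qquad(p_\theta*p_\theta)(x)\gtrsim e^{c|x|^2}p_\theta(x),$$
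and Assumption 1 holds. By Theorem 1, (1) and subadditivity of total variation over domains, changing a parameter by $t$ changes the joint law of the snapshots by at most $C|t|/\delta_N$ in total variation.

**Part (a).** Replace $G^{-1}$ by $G^{-1}O_t$, where $O_t$ rotates by angle $t$ in a plane containing the first row of $G^{-1}$. This moves the projection onto $E_1$ by $\sin t$. Take $t$ to be a small multiple of $\delta_N$, so that the total variation is at most $1/4$. The two events that the error is below $(\sin t)/2$, one for each model, are disjoint. They cannot both have probability at least $2/3$ under their respective models.

**Part (b).** For small $c$, both laws are within total variation $1/8$ of the model with no edge. They are therefore within $1/4$ of each other.

**Part (c).** We verify Assumption 2 for $\theta=L=M_1^{-1}$. With $t=L^\top\omega$,
$$\varphi(i\omega)=\exp\sum_i\psi_i(t_i^2).$$
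Each $\psi_i$ is the logarithm of the Laplace transform of a nonconstant positive variable. It is therefore strictly convex and strictly decreasing to $-\infty$. On the surface $\{\varphi(i\omega)=1/2\}$, the gradient of $\varphi$ is thus nonzero, whereas $\nabla\varphi(0)=0$.

It remains to show that the parameter gradients at points of this surface span the parameter space. Suppose that the derivative along $\tau\mapsto L(I+\tau E)$ vanishes on the whole surface, that is,
$$\sum_{i,j}\psi_i'(t_i^2)\,t_it_jE_{ji}=0 .$$
Points on the coordinate axes give $E_{ii}=0$. Points in the positive quadrant of the $(i,j)$ plane then give
$$\psi_i'(t_i^2)E_{ji}+\psi_j'(t_j^2)E_{ij}=0 .$$
Along that arc, $t_j$ decreases as $t_i$ increases. By strict convexity, $\psi_i'(t_i^2)/\psi_j'(t_j^2)$ is not constant, so $E_{ij}=E_{ji}=0$. Hence $E=0$, and $d^2$ suitable frequencies exist. Theorem 2 now estimates $L$ at the stated rate, and the hierarchy is a smooth function of $L$.

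**Part (d).** Proposition 1 estimates the cumulants of $\xi$ up to order four at the two stated rates. With $\Sigma=\mathrm{Cov}(\xi)$, the matrix $O=\Sigma^{-1/2}M_k^{-1}$ is orthogonal. Let $o_i$ be its columns and let $g$ be the Gaussian vector of step 2. At the population level, that step diagonalizes
$$\sum_i\mathrm{cum}_4(\epsilon_i)\,(g\cdot o_i)^2\,o_io_i^\top .$$
Its eigenvalues are almost surely distinct, so its eigenvectors are locally Lipschitz functions of the cumulants. Thus $\hat M_k$ estimates $M_k$ at the same rate, up to the signs and order of its rows.

At the population level, the objective of step 3 vanishes exactly when, for every $i$, the first $i$ chosen rows of $M_1$ and of $M_2$ span the same space. The true order has this property.

Conversely, suppose that the rows of $M_2$ indexed by $\mathcal I$ and the rows of $M_1$ indexed by $\mathcal J$ span the same space. The matrix $M_2M_1^{-1}=B_2B_1^{-1}$ has a nonzero diagonal, so $\mathcal I\subseteq\mathcal J$, and comparing dimensions gives $\mathcal I=\mathcal J$. Its $(i+1,i)$ entry is a nonzero multiple of $(A_1-A_2)_{i+1,i}\ne0$. Hence $i+1\in\mathcal I$ implies $i\in\mathcal I$, so $\mathcal I$ is an initial segment.

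The true order is therefore the unique minimizer among finitely many choices, and step 3 selects it with probability tending to one. On that event, the error of the hierarchy is at most a constant times the error of $\hat M_1$. ∎
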